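\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\wto}{\overset{w}{\longrightarrow}}
\newcommand{\wsto}{\overset{w^*}{\longrightarrow}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{An Elementary Proof of Sieve Bootstrap Consistency\\ in Cointegrating Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Reichold and Jentsch (2022) justify a bootstrap test in cointegrating
regressions by an invariance principle for the vector autoregressive sieve bootstrap
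that allows for dependent innovations. We give a short proof of this principle and of
the resulting consistency theorem. The key fact is that the fitted autoregressive
coefficients converge in $\ell^1$, which follows from the Yule-Walker equations and one
variance bound. A pathwise inequality then carries Donsker's theorem from the resampled
residuals to the bootstrap series. The proof needs no Baxter inequality, no logarithmic
uniform rate for the estimates, no strong approximation and no Beveridge-Nelson
decomposition. It also extends the admissible lag orders from $O((T/\ln T)^{1/3})$ to
$o(T^{1/2})$.
\end{abstract}

\section{Introduction}\label{sec:Int}

Bootstrap inference in cointegrating regressions rests on an invariance principle for
the resampled series. For the vector autoregressive (VAR) sieve bootstrap this principle
is laborious to establish, because the filter is estimated and its length grows with the
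sample size. This paper gives a short proof in the setting of Reichold and Jentsch
(2022), henceforth RJ.\footnote{A revised version appeared as Reichold and Jentsch
(2024). All comparisons and theorem numbers refer to the 2022 version.} Their main result
is a bootstrap invariance principle (their Theorem~2). It implies bootstrap consistency
for the integrated modified OLS (IM-OLS) estimator of Vogelsang and Wagner (2014) and for
a self-normalized test statistic (their Theorem~3). We prove both theorems.

The established method goes back to Park (2002) and was applied to cointegration by Chang
et al.\ (2006) and Palm et al.\ (2010). RJ extend it to innovations that are merely
uncorrelated. They reach the true autoregressive coefficients through three comparisons.
First, a cumulant calculation involving the integrated regressors links the feasible fit
to a fit based on the unobserved errors. Second, a quoted uniform rate
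$(\ln T/T)^{1/2}$ links that fit to the finite predictor. Third, the inequality of Baxter
(1962) links the finite predictor to the infinite one. RJ then bound higher moments of
the residuals, apply the strong approximation of Einmahl (1987), and control the
remainder of a Beveridge-Nelson decomposition (Phillips and Solo, 1992) by weighted
summability of the inverted fit. More recently, Paparoditis et al.\ (2024) prove a sieve
bootstrap invariance principle for functional time series. In that more general setting
they use a chain of auxiliary processes and assume a rate for the Yule-Walker estimates.

Our proof has three steps. We first compare the feasible fit directly with the true
coefficients and obtain convergence in $\ell^1$, which a geometric series passes on to
the inverse filter. Next, the Yule-Walker equations give the mean and covariance of the
residuals exactly, up to boundary terms, so that Donsker's theorem applies to the
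resampled residuals. Finally, the bootstrap partial sum process is a weighted sum of
shifted copies of the resulting random walk. Its convergence follows path by path from
the continuity of Brownian motion.

Each step uses a classical idea. The perturbation bound in the first is that of Berk
(1974) and Lewis and Reinsel (1985), see Gon\c{c}alves and Kilian (2007) for a version
under cumulant conditions. Summability of inverted autoregressive fits is studied in
B\"uhlmann (1995) and Kreiss et al.\ (2011). The second step uses the textbook fact that
Yule-Walker estimation is least squares on data padded with zeros, see, e.g., Makhoul
(1975). That a fixed summable filter preserves invariance principles is known from, e.g.,
Hannan (1979), Peligrad and Utev (2006) and Tyran-Kami\'nska (2010). Our contribution is
to combine these ideas so that the tools listed in the previous paragraph become
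unnecessary.

Section~\ref{sec:Model} states the assumptions and Section~\ref{sec:Tests} defines the
statistics. Section~\ref{sec:Boot} describes the bootstrap and contains the main results,
and Section~\ref{sec:Conclusion} summarizes. All proofs are in
Appendices~\ref{app:main} and~\ref{app:aux}.

Throughout, $|\cdot|$ is the Frobenius norm, $\|\cdot\|_\infty$ is the supremum norm on
$[0,1]$, $C$ is a finite constant that may change between lines, and limits are taken as
$T\to\infty$. For a matrix power series $A(z)=\sum_{j\ge0}A_jz^j$ we put
$\|A\|_1\coloneqq\sum_{j\ge0}|A_j|$. This norm is submultiplicative. Weak convergence is
written $\wto$ and refers, for processes, to the Skorokhod space on $[0,1]$. Expectation
given the data is written $\mE^*$. The statement ``$X_T^*\wsto X$ in $\mP$'' means that
every subsequence has a further subsequence along which the conditional law of $X_T^*$
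converges weakly to the law of $X$ almost surely. A quantity that is undefined because of
a singular matrix is set to zero. The proofs show that this has vanishing probability.

\section{The Model and Assumptions}\label{sec:Model}

A scalar $y_t$ and an $m$-vector $x_t$ are observed for $t=1,\dots,T$ and satisfy
\begin{equation}\label{eq:model}
y_t=x_t'\beta+u_t,\qquad x_t=x_{t-1}+v_t,\qquad x_0=0 .
\end{equation}
Put $w_t\coloneqq[u_t,v_t']'$ and $\Gamma(h)\coloneqq\mE(w_{t+h}w_t')$. The three
assumptions in this section are those of RJ.\footnote{Their first assumption also asks for
a moment of order above two, which Assumption~\ref{ass:cum} supplies.}

\begin{assumption}\label{ass:w}
The process $\{w_t\}_{t\in\mZ}$ is centered, strictly stationary, purely nondeterministic
and of full rank, and $\sum_{h\in\mZ}(1+|h|)^k|\Gamma(h)|<\infty$ for some $k\ge3/2$. All
eigenvalues of its spectral density $f(\lambda)$ are at least $c>0$, for every $\lambda$.
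\end{assumption}

Such a process has the Wold representations
\begin{equation}\label{eq:wold}
\Phi(L)w_t=\ve_t,\qquad w_t=\Psi(L)\ve_t,
\end{equation}
where $L$ is the lag operator and $\{\ve_t\}$ is an uncorrelated sequence with covariance
matrix $\Sigma>0$. The series $\Phi(z)=I-\sum_{j\ge1}\Phi_jz^j$ and
$\Psi(z)=\sum_{j\ge0}\Psi_jz^j$ are inverse to each other, and
$\sum_{j\ge1}j^k(|\Phi_j|+|\Psi_j|)<\infty$, see Cheng and Pourahmadi (1993) and Meyer
and Kreiss (2015). As in RJ, these population representations are part of the setting and
define the limits below. Multiplying the first equation in \eqref{eq:wold} by $w_{t-h}'$
and taking expectations gives
\begin{equation}\label{eq:popYW}
\Gamma(h)-\sum_{j\ge1}\Phi_j\Gamma(h-j)=
\begin{cases}\Sigma,&h=0,\\0,&h\ge1.\end{cases}
\end{equation}

\begin{assumption}\label{ass:cum}
We have $\mE|w_0|^4<\infty$ and, for $j=2,3,4$ and all coordinates $a_1,\dots,a_j$,
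\[
\sum_{h_2,\dots,h_j\in\mZ}
\bigl|\operatorname{cum}(w_{0,a_1},w_{h_2,a_2},\dots,w_{h_j,a_j})\bigr|<\infty .
\]
\end{assumption}

The long-run covariance matrix
$\Omega\coloneqq\sum_h\Gamma(h)=\Psi(1)\Sigma\Psi(1)'$ is positive definite. Partition it
like $w_t$ and put $\gamma_0\coloneqq\Omega_{vv}^{-1}\Omega_{vu}$ and
$\Omega_{u\cdot v}\coloneqq\Omega_{uu}-\Omega_{uv}\gamma_0$. Let $W=[W_{u\cdot v},W_v']'$
be a standard Brownian motion in $\mR^{1+m}$. Then
\begin{equation}\label{eq:B}
B_v\coloneqq\Omega_{vv}^{1/2}W_v,\qquad
B_u\coloneqq\Omega_{u\cdot v}^{1/2}W_{u\cdot v}+B_v'\gamma_0
\end{equation}
defines a Brownian motion $B=[B_u,B_v']'$ with covariance matrix $\Omega$.

\begin{assumption}\label{ass:FCLT}
The process $B_T(r)\coloneqq T^{-1/2}\sum_{t=1}^{\floor{rT}}w_t$ satisfies $B_T\wto B$,
with $\Omega>0$.
\end{assumption}

Assumption~\ref{ass:FCLT} is used only for the statistics computed from the original
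sample. None of the bootstrap results requires it.

\section{Testing General Linear Hypotheses}\label{sec:Tests}

\subsection{The IM-OLS Estimator}

Let $S_t^y$, $S_t^x$ and $S_t^u$ be the partial sums of $y_t$, $x_t$ and $u_t$, and let
$Z_t\coloneqq[S_t^{x\prime},x_t']'$. The IM-OLS estimator
$\hat\theta=[\hat\beta',\hat\gamma']'$ is the least squares coefficient in the regression
of $S_t^y$ on $Z_t$, $t=1,\dots,T$. Its residuals are
$\hat S_t^u\coloneqq S_t^y-Z_t'\hat\theta$. With $c_t\coloneqq\sum_{j=t}^TZ_j$, put
\[
\hat V_T\coloneqq\Bigl(\sum_{t=1}^TZ_tZ_t'\Bigr)^{-1}
\Bigl(\sum_{t=1}^Tc_tc_t'\Bigr)\Bigl(\sum_{t=1}^TZ_tZ_t'\Bigr)^{-1}.
\]
To describe the limits, let $g(r)\coloneqq[\int_0^rW_v',\,W_v(r)']'$,
$\bar g(r)\coloneqq\int_r^1g$ and
$\Pi\coloneqq\operatorname{diag}(\Omega_{vv}^{1/2},\Omega_{vv}^{1/2})$. With unmarked
integrals taken over $[0,1]$, define
\[
\mathcal Z\coloneqq\Bigl(\int gg'\Bigr)^{-1}\!\int\bar g\,dW_{u\cdot v},\qquad
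V\coloneqq(\Pi')^{-1}\Bigl(\int gg'\Bigr)^{-1}\Bigl(\int\bar g\bar g'\Bigr)
\Bigl(\int gg'\Bigr)^{-1}\Pi^{-1}.
\]

\subsection{The Self-Normalized Test Statistic}

Consider $\mathrm H_0:R_1\beta=r_0$, where $R_1\in\mR^{s\times m}$ has rank $s$, and put
$R_2\coloneqq[R_1,0_{s\times m}]$. The statistic proposed by RJ is
\[
\tau_T\coloneqq(R_2\hat\theta-r_0)'\bigl[\hat\eta_TR_2\hat V_TR_2'\bigr]^{-1}
(R_2\hat\theta-r_0),\qquad
\hat\eta_T\coloneqq T^{-2}\sum_{t=2}^T(\hat S_t^u-\hat S_1^u)^2 .
\]
The following limits are the ones the bootstrap has to reproduce. The first is due to
Vogelsang and Wagner (2014) and the second is Theorem~1 of RJ.

\begin{theorem}\label{thm:SN}
Under \eqref{eq:model} and Assumption~\ref{ass:FCLT},
\[
\begin{bmatrix}T(\hat\beta-\beta)\\ \hat\gamma-\gamma_0\end{bmatrix}
\wto\Omega_{u\cdot v}^{1/2}(\Pi')^{-1}\mathcal Z .
\]
If $\mathrm H_0$ holds as well, then
\[
\tau_T\wto\mathcal G_{\mathrm{SN}}\coloneqq
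\frac{(R_2(\Pi')^{-1}\mathcal Z)'(R_2VR_2')^{-1}(R_2(\Pi')^{-1}\mathcal Z)}
{\int(W_{u\cdot v}-g'\mathcal Z)^2},
\]
and the numerator has the $\chi^2_s$ distribution.
\end{theorem}

\section{Bootstrap Inference}\label{sec:Boot}

\subsection{Bootstrap Method}\label{sec:Scheme}

The sieve is fitted to $\hat w_t\coloneqq[y_t-x_t'\hat\beta,\,v_t']'$. Let
$z_t\coloneqq\hat w_t-T^{-1}\sum_{j=1}^T\hat w_j$ for $1\le t\le T$, and
$z_t\coloneqq0$ for all other integers $t$. The sample autocovariances are
$\hat\Gamma(h)\coloneqq T^{-1}\sum_{t\in\mZ}z_{t+h}z_t'$, and the Yule-Walker estimates of
order $q=q_T$ solve
\begin{equation}\label{eq:YW}
\hat\Gamma(h)=\sum_{j=1}^q\hat\Phi_j\hat\Gamma(h-j),\qquad h=1,\dots,q .
\end{equation}
Write $\hat\Phi(z)\coloneqq I-\sum_{j=1}^q\hat\Phi_jz^j$, and let
$\hat\Psi(z)=\sum_{j\ge0}\hat\Psi_jz^j$ be its inverse power series. The scheme of RJ is
as follows.

\begin{description}
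\item[Step 1)] Center the residuals $\hat\Phi(L)\hat w_t$, $q<t\le T$, at their mean, and
draw the $\ve_t^*$ independently and uniformly from them. For $t=1,\dots,T$ set
$w_t^*=[u_t^*,v_t^{*\prime}]'\coloneqq\sum_{j=1}^q\hat\Phi_jw_{t-j}^*+\ve_t^*$.
\item[Step 2)] Let $\hat\beta^r$ be the IM-OLS estimator of $\beta$ under the constraint
$R_1\beta=r_0$. Set $x_t^*\coloneqq\sum_{j=1}^tv_j^*$ and
$y_t^*\coloneqq x_t^{*\prime}\hat\beta^r+u_t^*$.
\item[Step 3)] Compute $\hat\beta^*$, $\hat\gamma^*$ and $\tau_T^*$ from $(y_t^*,x_t^*)$ as
in Section~\ref{sec:Tests}. Conditional quantiles of $\tau_T^*$ serve as critical values.
\end{description}

The initial values $w_{1-q}^*,\dots,w_0^*$ may come from the stationary solution of the
recursion, as in the proof of RJ, or from a burn-in of any length started at zero. We also
allow any other choice with
\begin{equation}\label{eq:init}
T^{-1/2}\sum_{t=1-q}^0\mE^*|w_t^*|=o_\mP(1),
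\end{equation}
for instance zeros or bounded constants.

\subsection{Bootstrap Consistency}\label{sec:Consistency}

The following condition is weaker than the requirement $q\to\infty$,
$q=O((T/\ln T)^{1/3})$ of RJ.

\begin{assumption}\label{ass:q}
The lag order satisfies $q\to\infty$ and $q^2/T\to0$.
\end{assumption}

The next three results carry the same numbers as in RJ. The first concerns the resampled
residuals.

\begin{proposition}\label{prop:W}
Under Assumptions~\ref{ass:w}, \ref{ass:cum} and~\ref{ass:q}, the process
$W_T^*(r)\coloneqq T^{-1/2}\sum_{t=1}^{\floor{rT}}\ve_t^*$ satisfies
$W_T^*\wsto\Sigma^{1/2}W$ in $\mP$.
\end{proposition}

Passing this limit through the fitted filter gives the bootstrap invariance principle.

\begin{theorem}\label{thm:B}
Under Assumptions~\ref{ass:w}, \ref{ass:cum} and~\ref{ass:q}, the process
$B_T^*(r)\coloneqq T^{-1/2}\sum_{t=1}^{\floor{rT}}w_t^*$ satisfies
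\[
B_T^*\wsto\Psi(1)\Sigma^{1/2}W\quad\text{in }\mP .
\]
The limit has the same law as $B$.
\end{theorem}

The bootstrap statistics are functions of $B_T^*$, so they inherit the limits in
Theorem~\ref{thm:SN}.

\begin{theorem}\label{thm:IM}
Under Assumptions~\ref{ass:w}, \ref{ass:cum} and~\ref{ass:q}, whether or not
$\mathrm H_0$ holds,
\[
\begin{bmatrix}T(\hat\beta^*-\hat\beta^r)\\ \hat\gamma^*-\gamma_0\end{bmatrix}
\wsto\Omega_{u\cdot v}^{1/2}(\Pi')^{-1}\mathcal Z
\qquad\text{and}\qquad
\tau_T^*\wsto\mathcal G_{\mathrm{SN}}\qquad\text{in }\mP .
\]
\end{theorem}

\begin{remark}
RJ also state Proposition~\ref{prop:W} and the convergence in Theorem~\ref{thm:B} without
Assumption~\ref{ass:FCLT}. However, the proof of their Lemma~1 invokes that assumption to
bound $\hat w_t-w_t$. Lemma~\ref{lem:res} below obtains the required bound without it.
\end{remark}

\begin{remark}
The lag order may depend on the data, provided that $q\to\infty$ in probability and
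$q\le\bar q_T$ for a non-random $\bar q_T=o(T^{1/2})$. Indeed, the left-hand side of
\eqref{eq:rho} below increases with $q$, so it suffices to bound it at $\bar q_T$. All
later inequalities hold sample by sample.
\end{remark}

\section{Conclusion}\label{sec:Conclusion}

Consistency of the VAR sieve bootstrap in cointegrating regressions follows from $\ell^1$
convergence of the fitted filter and Donsker's theorem. The argument recovers the theorems
of RJ for a wider range of lag orders. The IM-OLS estimator enters the bootstrap
invariance principle only through the bound $\sum_t|\hat w_t-w_t|^2=O_\mP(1)$. The
principle therefore also holds for residuals from any other rate-$T$ consistent estimator
of $\beta$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Baxter, G. (1962). An asymptotic result for the finite predictor. \emph{Mathematica Scandinavica} 10, 137--144.
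\item Berk, K.N. (1974). Consistent autoregressive spectral estimates. \emph{Annals of Statistics} 2, 489--502.
\item Billingsley, P. (1968; 2nd ed.\ 1999). \emph{Convergence of Probability Measures}. Wiley, New York.
\item B\"uhlmann, P. (1995). Moving-average representation of autoregressive approximations. \emph{Stochastic Processes and their Applications} 60, 331--342.
\item Chang, Y., J.Y. Park and K. Song (2006). Bootstrapping cointegrating regressions. \emph{Journal of Econometrics} 133, 703--739.
\item Cheng, R. and M. Pourahmadi (1993). Baxter's inequality and convergence of finite predictors of multivariate stochastic processes. \emph{Probability Theory and Related Fields} 95, 115--124.
\item Einmahl, U. (1987). A useful estimate in the multidimensional invariance principle. \emph{Probability Theory and Related Fields} 76, 81--101.
\item Gon\c{c}alves, S. and L. Kilian (2007). Asymptotic and bootstrap inference for AR($\infty$) processes with conditional heteroskedasticity. \emph{Econometric Reviews} 26, 609--641.
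\item Hannan, E.J. (1979). The central limit theorem for time series regression. \emph{Stochastic Processes and their Applications} 9, 281--289.
\item Kreiss, J.-P., E. Paparoditis and D.N. Politis (2011). On the range of validity of the autoregressive sieve bootstrap. \emph{Annals of Statistics} 39, 2103--2130.
\item Lewis, R. and G.C. Reinsel (1985). Prediction of multivariate time series by autoregressive model fitting. \emph{Journal of Multivariate Analysis} 16, 393--411.
\item Makhoul, J. (1975). Linear prediction: A tutorial review. \emph{Proceedings of the IEEE} 63, 561--580.
\item Meyer, M. and J.-P. Kreiss (2015). On the vector autoregressive sieve bootstrap. \emph{Journal of Time Series Analysis} 36, 377--397.
\item Palm, F.C., S. Smeekes and J.-P. Urbain (2010). A sieve bootstrap test for cointegration in a conditional error correction model. \emph{Econometric Theory} 26, 647--681.
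\item Paparoditis, E., L. Wegner and M. Wendler (2024). Functional sieve bootstrap for the partial sum process with an application to change-point detection. arXiv:2408.05071.
\item Park, J.Y. (2002). An invariance principle for sieve bootstrap in time series. \emph{Econometric Theory} 18, 469--490.
\item Peligrad, M. and S. Utev (2006). Invariance principle for stochastic processes with short memory. arXiv:math/0612707.
\item Phillips, P.C.B. and V. Solo (1992). Asymptotics for linear processes. \emph{Annals of Statistics} 20, 971--1001.
\item Prokhorov, Yu.V. (1956). Convergence of random processes and limit theorems in probability theory. \emph{Theory of Probability and its Applications} 1, 157--214.
\item Reichold, K. and C. Jentsch (2022). A bootstrap-assisted self-normalization approach to inference in cointegrating regressions. arXiv:2204.01373.
\item Reichold, K. and C. Jentsch (2024). Bootstrap inference in cointegrating regressions: Traditional and self-normalized test statistics. \emph{Journal of Business \& Economic Statistics} 42, 970--983.
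\item Tyran-Kami\'nska, M. (2010). Functional limit theorems for linear processes in the domain of attraction of stable laws. \emph{Statistics \& Probability Letters} 80, 975--981.
\item Vogelsang, T.J. and M. Wagner (2014). Integrated modified OLS estimation and fixed-$b$ inference for cointegrating regressions. \emph{Journal of Econometrics} 178, 741--760.
\end{list}}

\appendix

\section{Proofs of Main Results}\label{app:main}

We use three textbook results on weak convergence.
\begin{description}
\item[(D)] \emph{Donsker's theorem for arrays} (Prokhorov, 1956). For each $T$, let
$\xi_{T,1},\dots,\xi_{T,T}$ be i.i.d.\ centered random vectors whose covariance matrix
tends to $\Sigma$. Suppose they are bounded by a constant of order $o(T^{1/2})$, so that
Lindeberg's condition holds. Then
$T^{-1/2}\sum_{t=1}^{\floor{\cdot\,T}}\xi_{T,t}\wto\Sigma^{1/2}W$.
\item[(S)] \emph{Skorokhod's representation} (Billingsley, 1999, Theorem~6.7). If
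$X_T\wto X$ and $X$ has continuous paths, then there are copies of $X_T$ and $X$ on one
probability space with $\|X_T-X\|_\infty\to0$ almost surely.
\item[(K)] \emph{Kolmogorov's criterion} (Billingsley, 1968, Theorem~12.3). Continuous
processes with $X_T(0)=0$ and $\mE|X_T(r_1)-X_T(r_2)|^4\le C|r_1-r_2|^2$ are tight in the
uniform topology.
\end{description}

We begin by expressing the limits as functions of a path. For a path $b=[b_u,b_v']'$ put
$Q_n(b)\coloneqq\sum_{i=1}^n\Delta_i\Delta_i'$, where
$\Delta_i\coloneqq b(i/n)-b((i-1)/n)$. Let $\mathcal R$ be the set of continuous paths with
$b(0)=0$ and $Q_{2^l}(b)\to\Omega$ as $l\to\infty$. Since $B$ has quadratic variation
$\Omega$, it lies in $\mathcal R$ almost surely. For $b\in\mathcal R$ let
$g_b(r)\coloneqq[\int_0^rb_v',\,b_v(r)']'$, $\bar g_b(r)\coloneqq\int_r^1g_b$,
$M_b\coloneqq\int g_bg_b'$ and
\begin{align*}
\vartheta(b)&\coloneqq M_b^{-1}\int g_bb_u,&
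V(b)&\coloneqq M_b^{-1}\Bigl(\int\bar g_b\bar g_b'\Bigr)M_b^{-1},\\
\eta(b)&\coloneqq\int\bigl(b_u-g_b'\vartheta(b)\bigr)^2,&
\tau(b)&\coloneqq(R_2\vartheta(b))'\bigl[\eta(b)R_2V(b)R_2'\bigr]^{-1}R_2\vartheta(b).
\end{align*}
The first lemma serves both the original and the bootstrap sample. All four lemmas are
proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:cont}
These functionals are well defined on $\mathcal R$. Let \eqref{eq:model} hold, with
$\beta$ and the law of $w_1,\dots,w_T$ allowed to depend on $T$. Suppose that $B_T\wto b$
for a random path $b$ that lies in $\mathcal R$ almost surely. Then $\sum_tZ_tZ_t'$ is
invertible with probability tending to one, and
\[
\vartheta_T\coloneqq[T(\hat\beta-\beta)',\hat\gamma']'\wto\vartheta(b).
\]
If $R_1\beta=r_0$, then also $\tau_T\wto\tau(b)$. The same holds along subsequences.
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:SN}]
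Apply Lemma~\ref{lem:cont} with $b=B$. By \eqref{eq:B} we have $g_B=\Pi g$ and
$B_u=g_B'[0',\gamma_0']'+\Omega_{u\cdot v}^{1/2}W_{u\cdot v}$. Integration by parts gives
$\int gW_{u\cdot v}=\int\bar g\,dW_{u\cdot v}$. Hence $V(B)=V$ and
\begin{equation}\label{eq:ident}
\vartheta(B)=\begin{bmatrix}0\\ \gamma_0\end{bmatrix}
+\Omega_{u\cdot v}^{1/2}(\Pi')^{-1}\mathcal Z,\quad
\eta(B)=\Omega_{u\cdot v}\!\int(W_{u\cdot v}-g'\mathcal Z)^2,\quad
\tau(B)=\mathcal G_{\mathrm{SN}} .
\end{equation}
Given $W_v$, the vector $(\Pi')^{-1}\mathcal Z$ is $N(0,V)$, so the numerator is
$\chi^2_s$.
\end{proof}

The remaining lemmas describe the input to the sieve, the fitted filter and the residuals.

\begin{lemma}\label{lem:res}
Under Assumptions~\ref{ass:w} and~\ref{ass:cum}, the matrix $\sum_tZ_tZ_t'$ is invertible
with probability tending to one, and $\sum_{t=1}^T|z_t-w_t|^2=O_\mP(1)$.
\end{lemma}

\begin{lemma}\label{lem:fit}
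Under Assumptions~\ref{ass:w}, \ref{ass:cum} and~\ref{ass:q},
$\|\hat\Phi-\Phi\|_1=o_\mP(1)$ and $\|\hat\Psi-\Psi\|_1=o_\mP(1)$.
\end{lemma}

\begin{lemma}\label{lem:innov}
Under Assumptions~\ref{ass:w}, \ref{ass:cum} and~\ref{ass:q},
$\mE^*(\ve_1^*\ve_1^{*\prime})=\Sigma+o_\mP(1)$, and the largest norm of a centered
residual is $o_\mP(T^{1/2})$.
\end{lemma}

\begin{proof}[\bf Proof of Proposition~\ref{prop:W}]
Every subsequence has a further subsequence along which both statements of
Lemma~\ref{lem:innov} hold almost surely. Along it, (D) applies conditionally on the data.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:B}]
Under the stationary start, each initial value equals
$\sum_{j\ge0}\hat\Psi_j\ve_{t-j}^*$. After a burn-in it equals a truncation of this series.
In both cases the left-hand side of \eqref{eq:init} is at most
$qT^{-1/2}\|\hat\Psi\|_1\mE^*|\ve_1^*|=o_\mP(1)$. Thus \eqref{eq:init} holds for every
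admissible start.

Given a subsequence, pass to a further one along which \eqref{eq:init},
Lemma~\ref{lem:fit} and Proposition~\ref{prop:W} hold almost surely, and fix such a
realization of the data. The initial values enter the recursion through
$d_t\coloneqq\sum_{j=t}^q\hat\Phi_jw_{t-j}^*$, which is zero for $t>q$. Solving the
recursion gives
\[
w_t^*=\sum_{j=0}^{t-1}\hat\Psi_j(\ve_{t-j}^*+d_{t-j}),\qquad t=1,\dots,T.
\]
Put $F_T(r)\coloneqq T^{-1/2}\sum_{t=1}^{\floor{rT}}(\ve_t^*+d_t)$, and extend all paths by
zero to $r<0$. Summing over $t$ yields
\begin{equation}\label{eq:shift}
B_T^*(r)=\sum_{j\ge0}\hat\Psi_jF_T(r-j/T).
\end{equation}
Since $\sum_t|d_t|\le\|\hat\Phi\|_1\sum_{t=1-q}^0|w_t^*|$, condition \eqref{eq:init} gives
$\mE^*\|F_T-W_T^*\|_\infty\to0$. Therefore $F_T$ converges weakly to
$F\coloneqq\Sigma^{1/2}W$. By (S) we may assume that $\|F_T-F\|_\infty\to0$ almost surely,
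with $B_T^*$ defined by \eqref{eq:shift}. Then
\begin{align*}
\|B_T^*-\Psi(1)F\|_\infty
&\le\|\hat\Psi-\Psi\|_1\|F_T\|_\infty+\|\Psi\|_1\|F_T-F\|_\infty\\
&\quad+\sum_{j\ge0}|\Psi_j|\,\|F(\cdot-j/T)-F\|_\infty .
\end{align*}
The first two terms tend to zero. So does the third, by dominated convergence, because $F$
is bounded and uniformly continuous on $(-\infty,1]$. Finally, $\Psi(1)F$ is a Brownian
motion with covariance matrix $\Psi(1)\Sigma\Psi(1)'=\Omega$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:IM}]
Given a subsequence, use Theorem~\ref{thm:B} and Lemma~\ref{lem:res} to pass to a further
one along which, almost surely, $B_T^*$ converges weakly to $B$ and $\hat\beta^r$ is
eventually well defined. Conditionally on the data, the bootstrap sample satisfies
\eqref{eq:model} with coefficient $\hat\beta^r$, and $R_1\hat\beta^r=r_0$ by construction.
Lemma~\ref{lem:cont} gives the limits $\vartheta(B)$ and $\tau(B)$, which are identified in
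\eqref{eq:ident}.
\end{proof}

\section{Proofs of Auxiliary Results}\label{app:aux}

Two elementary facts are each used twice. For centered random variables with fourth
moments,
\begin{equation}\label{eq:cum}
\begin{split}
\operatorname{Cov}(X_1X_2,X_3X_4)&=\operatorname{cum}(X_1,X_2,X_3,X_4)\\
&\quad+\mE(X_1X_3)\mE(X_2X_4)+\mE(X_1X_4)\mE(X_2X_3).
\end{split}
\end{equation}
Moreover, $\mE\max_{1\le t\le T}|w_t|^4\le T\,\mE|w_0|^4$, so that
\begin{equation}\label{eq:max}
\max_{1\le t\le T}|w_t|=O_\mP(T^{1/4}).
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cont}]
Let $b\in\mathcal R$ and suppose that $a_1'b(r)+a_2'\int_0^rb_v=0$ for all $r$. Then $a_1'b$
is continuously differentiable, so $a_1'\Omega a_1=\lim_la_1'Q_{2^l}(b)a_1=0$ and $a_1=0$.
Consequently $a_2'b_v=0$, and $a_2=0$ for the same reason. Thus $b_u$ and the coordinates
of $g_b$ are linearly independent functions. The coordinates of $\bar g_b$ are linearly
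independent too, since $\bar g_b$ has derivative $-g_b$. Hence $M_b>0$, $V(b)>0$ and
$\eta(b)>0$.

Let $A_T\coloneqq\operatorname{diag}(T^{-1}I_m,I_m)$ and
\[
g_t\coloneqq T^{-1/2}A_TZ_t=
\begin{bmatrix}T^{-1}\sum_{j=1}^tB_{T,v}(j/T)\\ B_{T,v}(t/T)\end{bmatrix},\quad
\bar g_t\coloneqq\frac1T\sum_{j=t}^Tg_j,\quad
M_T\coloneqq\frac1T\sum_{t=1}^Tg_tg_t' .
\]
Whenever $M_T$ is invertible, substituting $S_t^y=S_t^{x\prime}\beta+S_t^u$ into the
definitions gives
\begin{gather*}
\vartheta_T=M_T^{-1}\frac1T\sum_{t=1}^Tg_tB_{T,u}(t/T),\qquad
T^{-1/2}\hat S_t^u=B_{T,u}(t/T)-g_t'\vartheta_T,\\
V_T\coloneqq A_T^{-1}\hat V_TA_T^{-1}
=M_T^{-1}\Bigl(\frac1T\sum_{t=1}^T\bar g_t\bar g_t'\Bigr)M_T^{-1}.
\end{gather*}
If $R_1\beta=r_0$, then $R_2A_T=T^{-1}R_2$ also gives
$\tau_T=(R_2\vartheta_T)'[\hat\eta_TR_2V_TR_2']^{-1}R_2\vartheta_T$.

All these quantities depend on $B_T$ alone, so by (S) we may assume that
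$\|B_T-b\|_\infty\to0$ almost surely. Then $g_t-g_b(t/T)\to0$ and
$\bar g_t-\bar g_b(t/T)\to0$ uniformly in $t$, and the averages converge as Riemann sums.
This gives $M_T\to M_b$, $\vartheta_T\to\vartheta(b)$ and $V_T\to V(b)$. Since $b(0)=0$, we
have $T^{-1/2}\hat S_1^u\to0$ and thus $\hat\eta_T\to\eta(b)$. The convergence of $\tau_T$
follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:res}]
We claim that every subsequence of $(B_T)$ has a further subsequence with a weak limit
that lies in $\mathcal R$ almost surely. Granting this, $\|B_T\|_\infty=O_\mP(1)$, and
Lemma~\ref{lem:cont} gives the invertibility and $T(\hat\beta-\beta)=O_\mP(1)$. The only
non-zero entry of $\hat w_t-w_t$ is $-x_t'(\hat\beta-\beta)$. Since centering does not
increase a sum of squares,
\[
\sum_{t=1}^T|z_t-w_t|^2\le\sum_{t=1}^T|\hat w_t-w_t|^2+|B_T(1)|^2
\le\bigl(|T(\hat\beta-\beta)|^2+1\bigr)\|B_T\|_\infty^2=O_\mP(1).
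\]

The claim is immediate under Assumption~\ref{ass:FCLT}. Without it, note that
Assumption~\ref{ass:cum} makes the second and fourth cumulants of $\sum_{t=1}^nw_t$ of
order $O(n)$. Hence $\mE|\sum_{t=1}^nw_t|^4\le Cn^2$, and (K) applies to the linear
interpolation of $B_T$. By \eqref{eq:max} this interpolation is uniformly within
$o_\mP(1)$ of $B_T$. So every subsequence has a further one with a continuous weak limit
$b$, and $b(0)=0$.

Fix $n$ and $a\in\mR^{1+m}$. Put $\sigma^2\coloneqq a'\Omega a$ and
$X_i\coloneqq a'(B_T(i/n)-B_T((i-1)/n))$. By summability of $\Gamma$, the covariance matrix
of $(X_1,\dots,X_n)$ tends to $n^{-1}\sigma^2I_n$. The fourth cumulants of this vector are
$O(T^{-1})$. Thus \eqref{eq:cum} gives $\mE(\sum_iX_i^2-\sigma^2)^2\to2\sigma^4/n$, and by
Fatou's lemma
\[
\mE\bigl(a'Q_n(b)a-\sigma^2\bigr)^2\le2\sigma^4/n .
\]
These bounds are summable over $n=2^l$, so $a'Q_{2^l}(b)a\to a'\Omega a$ almost surely. A
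symmetric matrix is determined by its quadratic form at finitely many vectors $a$, and
therefore $b\in\mathcal R$ almost surely.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:fit}]
\emph{Autocovariances.} Define $\tilde\Gamma(h)$ like $\hat\Gamma(h)$, with
$w_1,\dots,w_T$ in place of $z_1,\dots,z_T$. By the Cauchy-Schwarz inequality and
Lemma~\ref{lem:res},
\[
\sup_h|\hat\Gamma(h)-\tilde\Gamma(h)|
\le\frac1T\Bigl(\sum_{t=1}^T|z_t-w_t|^2\Bigr)^{1/2}
\Bigl(2\sum_{t=1}^T(|z_t|^2+|w_t|^2)\Bigr)^{1/2}=O_\mP(T^{-1/2}).
\]
By \eqref{eq:cum}, the variance of the $(i,j)$ entry of $\tilde\Gamma(h)$ is at most
\[
\frac1T\sum_{l\in\mZ}\bigl|\operatorname{cum}(w_{l+h,i},w_{l,j},w_{h,i},w_{0,j})
+\Gamma_{ii}(l)\Gamma_{jj}(l)+\Gamma_{ij}(l+h)\Gamma_{ji}(l-h)\bigr|\le\frac CT,
\]
with $C$ independent of $h$. For $|h|\le q$, the bias of $\tilde\Gamma(h)$ has norm
$|h||\Gamma(h)|/T\le CT^{-1/2}$. Put $D(h)\coloneqq\hat\Gamma(h)-\Gamma(h)$ and
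$\rho_T^2\coloneqq\sum_{|h|\le q}|D(h)|^2$. The three bounds give $\rho_T^2=O_\mP(q/T)$,
that is,
\begin{equation}\label{eq:rho}
q^{1/2}\rho_T=O_\mP(qT^{-1/2})=o_\mP(1).
\end{equation}

\emph{Coefficients.} Consider the symmetric block matrices
$K\coloneqq(\Gamma(h-j))_{j,h=1}^q$ and $\hat K\coloneqq(\hat\Gamma(h-j))_{j,h=1}^q$. Since
$\Gamma(h)=\int_{-\pi}^\pi e^{ih\lambda}f(\lambda)\,d\lambda$, all eigenvalues of $K$ are
at least $2\pi c$. Moreover, $|\hat K-K|\le q^{1/2}\rho_T$. With probability tending to
one, all eigenvalues of $\hat K$ are therefore at least $\pi c$, and we work on this event.
By \eqref{eq:YW} and \eqref{eq:popYW}, for $h=1,\dots,q$,
\[
\sum_{j=1}^q(\hat\Phi_j-\Phi_j)\hat\Gamma(h-j)
=D(h)-\sum_{j=1}^q\Phi_jD(h-j)+\sum_{j>q}\Phi_j\Gamma(h-j).
\]
Place these $q$ equations side by side. The left-hand side becomes
$[\hat\Phi_1-\Phi_1,\dots,\hat\Phi_q-\Phi_q]\hat K$. By the triangle inequality in $j$, the
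right-hand side has norm at most $\|\Phi\|_1\rho_T+C\delta_q$, where
$\delta_q\coloneqq\sum_{j>q}|\Phi_j|$. The eigenvalue bound and the Cauchy-Schwarz
inequality now yield
\[
\|\hat\Phi-\Phi\|_1\le q^{1/2}\Bigl(\sum_{j=1}^q|\hat\Phi_j-\Phi_j|^2\Bigr)^{1/2}+\delta_q
\le Cq^{1/2}(\rho_T+\delta_q).
\]
This is $o_\mP(1)$ by \eqref{eq:rho} and
$q^{1/2}\delta_q\le\sum_{j>q}j^{1/2}|\Phi_j|\to0$.

\emph{Inversion.} Put $N\coloneqq\Psi(\Phi-\hat\Phi)$, so that $\hat\Phi=\Phi(I-N)$ and
$\|N\|_1=o_\mP(1)$. If $\|N\|_1\le1/2$, then $\hat\Psi=\Psi+\sum_{n\ge1}N^n\Psi$, and hence
$\|\hat\Psi-\Psi\|_1\le2\|N\|_1\|\Psi\|_1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:innov}]
Put $e_t\coloneqq\hat\Phi(L)z_t$ for $t\in\mZ$. This vanishes unless $1\le t\le T+q$. For
$q<t\le T$ it differs from $\hat\Phi(L)\hat w_t$ by a constant. The centered residuals are
therefore $e_t-\bar e$, where $\bar e$ is the mean of $e_{q+1},\dots,e_T$. By
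\eqref{eq:max} and Lemmas~\ref{lem:res} and~\ref{lem:fit},
\[
\mu_T\coloneqq\max_t|e_t|\le\|\hat\Phi\|_1\max_t|z_t|=O_\mP(T^{1/4}),
\]
which proves the second assertion.

The $z_t$ sum to zero, and \eqref{eq:YW} says that $\sum_{t\in\mZ}e_tz_{t-h}'=0$ for
$h=1,\dots,q$. Hence
\[
\frac1T\sum_{t\in\mZ}e_t=0,\qquad
\frac1T\sum_{t\in\mZ}e_te_t'=\frac1T\sum_{t\in\mZ}e_tz_t'
=\hat\Gamma(0)-\sum_{j=1}^q\hat\Phi_j\hat\Gamma(-j).
\]
By \eqref{eq:popYW} with $h=0$, the last expression differs from $\Sigma$ by at most
$\|\hat\Phi\|_1\rho_T+C\|\hat\Phi-\Phi\|_1=o_\mP(1)$. Restricting the sums of $e_t$ and
$e_te_t'$ to $q<t\le T$ removes $2q$ terms. This changes the two averages by at most
$2q\mu_T/T$ and $2q\mu_T^2/T$, both of which are $O_\mP(qT^{-1/2})=o_\mP(1)$. Consequently
$\bar e=o_\mP(1)$ and
\[
\mE^*(\ve_1^*\ve_1^{*\prime})=\frac1{T-q}\sum_{t=q+1}^Te_te_t'-\bar e\bar e'
=\Sigma+o_\mP(1).\qedhere
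\]
\end{proof}

\end{document}
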